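# Fast Approximation of Curved Decision Regions via Input-Convex Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Input-convex neural networks (ICNNs) yield classifiers with closed-form robustness certificates for one class. Their universal approximation theorem is proved by regressing a convex logit, and ReLU ICNNs of any depth need $\Omega(\epsilon^{-1/2})$ units to regress even a quadratic to accuracy $\epsilon$. We show that classification escapes this barrier. Fix a dimension $d\ge2$ and a convex body with positively curved boundary. A ReLU ICNN classifier reproduces the body up to volume $\epsilon$ with $O(\epsilon^{-(d-1)/s})$ parameters if the boundary is $C^s$ for an integer $s\ge3$, with $O(\log^{d+1}(1/\epsilon))$ parameters if it is analytic, and with the optimal $\Theta(\log(1/\epsilon))$ parameters if it is an ellipsoid. Outside the body, the closed-form certified radius is at least a constant times the distance to the body. All constants depend on the body and on $d$. We also exhibit a nonsmooth semialgebraic convex body in $\mathbb R^4$ for which unconstrained ReLU classifiers need only $O(\log(1/\epsilon))$ parameters, while ICNN classifiers need $\Omega(\epsilon^{-1/40})$ units, even with maxout activations, arbitrary depth, and arbitrary real weights.

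## 1 Introduction

In applications such as malware detection, an adversary tries to move inputs out of only one of two classes. Pfrommer, Anderson, Piet, and Sojoudi [1] showed that convexity suits this setting. If the sensitive class is predicted wherever a convex logit is positive, then a single subgradient certifies a robust radius. They implement the logit as a ReLU ICNN [2] and prove that such classifiers approximate every closed convex decision region on compact sets [1, Theorem 3.6].

That theorem does not bound the size of the network. Its proof approximates a convex logit uniformly, using the regression theorem of [3], and this route is expensive. Along a line, a ReLU ICNN with $n$ units has at most $2n+1$ affine pieces, however deep it is. The other standard route approximates the region by a polytope and spends one unit per facet. For a smooth, positively curved body, this takes order $\epsilon^{-(d-1)/2}$ facets [4, 5]. Unconstrained networks, by contrast, turn additional smoothness into faster rates [6, 7].

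A classifier, however, only needs the sign of its logit to be correct. We show that this freedom can reduce the size of an ICNN exponentially while keeping useful certificates. We also identify a region for which no such reduction is possible.

### 1.1 Problem Statement and Contributions

A *ReLU ICNN* $g\colon\mathbb R^d\to\mathbb R$ is a feedforward ReLU network with an affine output in which every weight leaving a hidden unit is nonnegative. Its *size* is its number of units plus its number of nonzero weights and biases. The associated classifier predicts the sensitive class 1 where $g>0$, and class 2 on $K_g=\{g\le0\}$. By [1, Theorem 3.1], a class 1 prediction at $x$ is robust within the radius
$$r(x)=\frac{g(x)}{|\nabla g(x)|},\tag{1}$$
where $\nabla g(x)$ is any subgradient.

Fix a convex body $K\subset\mathbb R^d$ and a compact convex set $X$ containing $K$ in its interior. As in [1], the *error* of a classifier is the volume of $(K_g\triangle K)\cap X$. We seek the smallest size that achieves error $\epsilon$.

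**Contributions.**

1. We introduce *subdivision networks*, a family of ReLU ICNNs that refine exponentially many supporting halfspaces within a few channels. Their certified radii are at least a constant times the distance to $K$.
2. For fixed $d$ and positively curved boundaries, we obtain size $O(\epsilon^{-(d-1)/s})$ in the $C^s$ case, polylogarithmic size in the analytic case, and logarithmic size for ellipsoids. The last bound is optimal. The first is optimal in the worst case, up to logarithms, even among unconstrained ReLU networks of logarithmic depth.
3. We prove that input convexity costs an exponential factor in size for the body of nonnegative trigonometric polynomials of degree two.

The results concern representation rather than training, and the constants in our construction grow at least exponentially with $d$. Proofs appear in the Supplementary Material.

### 1.2 Related Works

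**Approximation rates.** Unconstrained ReLU networks approximate polynomials with logarithmic size [6] and regions with $C^s$ boundary with size $O(\epsilon^{-(d-1)/s})$ [7]. The ICNN regression results of [3, 8] pass through maxima of affine functions. Faster regression has been pursued by changing the architecture, using maxout units [9] or conic units [10]. Our upper bounds use the unmodified layered ReLU architecture of [1], with no feature map and no passthrough weights.

**Extended formulations.** An ICNN can be written as a linear program of comparable size [2], and Hertrich and Loho [11] use this to transfer lower bounds from extension complexity. Ben-Tal and Nemirovski [12] approximate the ball by projections of linear programs of logarithmic size. Their construction relies on absolute values of intermediate quantities, which a ReLU ICNN cannot take. We borrow the idea of letting well-separated caps share variables from Kwan, Sauermann, and Zhao [13], and combine it with classical de Casteljau subdivision [14].

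**Obstructions from neighborliness.** Valerdi [15] and Bakaev et al. [16] prove depth lower bounds for exact representation by ICNNs, the former using cyclic polytopes. Fawzi [17] uses neighborliness to rule out second-order cone representations. Our lower bound exploits the same geometric feature. It applies to approximate classification, where the logit is not prescribed.

### 1.3 Notations

We write $|\cdot|$ for the Euclidean norm, $B$ for its unit ball, and $k=d-1\ge1$. Other $\ell_p$-norms change our certificates only by factors depending on $d$. The point of $K$ nearest to $x$ is $\bar x$, and $\delta(x)=|x-\bar x|$. A boundary is *positively curved* if all its principal curvatures are strictly positive. The letters $c,C$ denote positive constants that do not depend on $\epsilon$ and may change between occurrences.

## 2 Subdivision Classifiers

We describe $K$ by families of supporting halfspaces whose slack grows quadratically.

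**Definition 2.1.** Let $\Lambda\ge1$. A *chart* is a family of affine functions $V(t,x)=u(t)^\top x-H(t)$, indexed by $t\in[-1,1]^k$, with the following properties. The map $u$ is $\Lambda$-Lipschitz and $1\le|u|\le\Lambda$. For each $x\in K$, we have $V(\cdot,x)\le0$, and $\rho_x(t)=\sqrt{-V(t,x)}$ satisfies
$$|\rho_x(t)-\rho_x(t')|\le\Lambda|t-t'|,\qquad \rho_x(t)+\rho_x(t')\ge|t-t'|/\Lambda.\tag{2}$$
An *atlas* is a finite set of charts such that, for every $x\in\partial K$ and outer normal $\nu$ at $x$, some chart has a $t$ with $V(t,x)=0$ and $u(t)$ a positive multiple of $\nu$.

Let $h_l=2^{-l}$. A *cell of level* $l\ge0$ is a cube $Q=h_l(m+[0,1]^k)\subseteq[-1,1]^k$ with $m\in\mathbb Z^k$. Its children $Q_e$ have indices $2m+e$, where $e\in\{0,1\}^k$.

A polynomial of degree at most $D$ in each variable has tensor-product Bernstein coefficients on $Q$, indexed by $i\in\{0,\dots,D\}^k$. Put $t_{Q,i}=h_l(m+i/D)$. We use three standard facts [14].

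- **(B1)** The coefficients on $Q_e$ are obtained from those on $Q$ by a matrix $S^e$ depending only on $e$ and $D$. It is a tensor product of $k$ row-stochastic matrices.
- **(B2)** The coefficients of an affine function are its values at the points $t_{Q,i}$.
- **(B3)** The coefficients of a monomial on $[0,1]^k$ lie in $[0,1]$.

**Definition 2.2.** Fix integers $0\le l_0\le L$ and $D\ge1$. For each chart and each cell of level $l_0$, choose a function of $(t,x)$ that is affine in $x$ and polynomial of degree at most $D$ in each coordinate of $t$. Let $\beta_{Q,i}(x)$ be its Bernstein coefficients on that cell or on a descendant $Q$. These form a *control system* if
$$|\beta_{Q,i}(x)-V(t_{Q,i},x)|\le\Lambda h_l^2(1+\delta(x))\tag{3}$$
for all $x$, all $i$, and all cells $Q$ of levels $l_0\le l\le L$.

Set $T=64k\Lambda^2$ and $M=\lceil18\sqrt k\Lambda^2\rceil+2$. The *color* of the cell with index $m$ is $m\bmod M\in(\mathbb Z/M)^k$.

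**Definition 2.3.** For each chart of a control system, define
$$Y_{l_0}[a,i]=\sum_{Q\text{ of level }l_0\text{ and color }a}\operatorname{ReLU}\big(\beta_{Q,i}(x)+Th_{l_0}^2\big),$$
$$Y_{l+1}[a',i']=\sum_{(a,e):\ 2a+e\equiv a'}\operatorname{ReLU}\Big(\sum_iS^e_{i'i}\,Y_l[a,i]-\tfrac34Th_l^2\Big).\tag{4}$$
The *subdivision network* $g$ is the sum of $Y_L[a,i]$ over all charts, colors $a$, and indices $i$.

All weights after the first layer are nonnegative, so $g$ is a ReLU ICNN. The number of cells grows exponentially with $l$, while the number of channels stays fixed. For inputs in $K$, at most one cell of each color contributes, so sharing channels loses nothing. Outside $K$ the contributions can collide, but collisions only increase the logit and therefore preserve the correct prediction.

## 3 Certification and Analysis of Subdivision Classifiers

Section 3.1 describes the decision region and certificates of a subdivision network. Section 3.2 derives approximation rates and then establishes their limits.

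### 3.1 Certified Robustness Guarantees

**Theorem 3.1.** *Let $g$ be a subdivision network with $\Lambda\sqrt k\,h_L\le1/4$. There are constants $c,C$, depending only on $d$, $\Lambda$, and the number of charts, such that:*

1. *$K_g\subseteq K$, and $K_g$ contains every point of $K$ farther than $Ch_L^2$ from $\partial K$.*
2. *For every $x\notin K$ and every choice of subgradient, the radius (1) satisfies $r(x)\ge c\,\delta(x)$.*
3. *The depth is at most $CL$, and the size is at most $C\big(2^{kl_0}D^k+LD^{k+1}\big)$.*

In particular, the classifier has no false negatives. It certifies a fixed fraction of the distance to $K$ at every scale, and this fraction does not deteriorate as the accuracy increases.

### 3.2 Representation Power Characterization

**Smooth, positively curved regions.** Constructing control systems yields our main upper bounds.

**Theorem 3.2.** *Let $K\subset\mathbb R^d$ be a convex body with positively curved boundary, and let $0<\epsilon\le1/2$. There is a ReLU ICNN with error at most $\epsilon$, depth at most $C\log(1/\epsilon)$, and size at most*

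| Boundary of $K$ | Size |
|---|---|
| $C^s$, for an integer $s\ge3$ | $C\epsilon^{-(d-1)/s}$ |
| real analytic | $C\log^{d+1}(1/\epsilon)$ |
| ellipsoid | $C\log(1/\epsilon)$ |

*Moreover, $K_g\subseteq K$, and $r(x)\ge c\,\delta(x)$ for all $x\notin K$. The constants depend only on $K$, $d$, and $s$.*

The first and last rows have the following converses.

**Proposition 3.3.** *Fix $d\ge2$, and let $\epsilon$ be sufficiently small.*

1. *Every ReLU ICNN with error at most $\epsilon$ on a fixed ellipsoid has at least $c\log(1/\epsilon)$ units.*
2. *Fix an integer $s\ge3$ and a small $C^s$-neighborhood of $B$, measured by radial functions, and let $X=2B$. Suppose every body in this neighborhood has an unconstrained ReLU classifier of error at most $\epsilon$, depth $O(\log(1/\epsilon))$, and size at most $W$. Then $W\ge c\,\epsilon^{-(d-1)/s}/\log^3(1/\epsilon)$.*

**Comparison with regression.** We record the elementary obstruction mentioned in the introduction, for which we claim no novelty.

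**Proposition 3.4.** *Suppose that a function has second derivative at least $\kappa>0$ along a segment of length $\ell$. Every ReLU ICNN approximating it uniformly within $\epsilon$ on that segment has at least $\frac\ell8\sqrt{\kappa/\epsilon}-\frac12$ units.*

For the ball, this applies to the logit $|x|^2-1$ and to the distance function used in [1]. Regressing either one takes $\Omega(\epsilon^{-1/2})$ units, whereas reproducing its decision region takes $\Theta(\log(1/\epsilon))$.

**A region for which convexity is expensive.** A simple algebraic description cannot replace the boundary assumptions of Theorem 3.2. For $x\in\mathbb R^4$, define
$$p_x(\theta)=1+x_1\cos\theta+x_2\sin\theta+x_3\cos2\theta+x_4\sin2\theta,\qquad K_\star=\{x:p_x\ge0\}.$$
This is a semialgebraic convex body with the origin in its interior.

We prove the lower bound for a broader model. A *maxout ICNN* with $n$ units has the form
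$$z_j=\max_{\sigma\in\{0,1\}}\Big(\sum_{i<j}A^\sigma_{ji}z_i+b_j^\sigma(x)\Big),\qquad g=\sum_j\gamma_jz_j+b_0(x),\tag{5}$$
where $A^\sigma_{ji},\gamma_j\ge0$ and the functions $b_j^\sigma,b_0$ are affine. This includes ReLU and leaky ReLU units, residual connections, and max pooling written as pairwise maxima.

**Theorem 3.5.** *Let $K=K_\star$, and let $\epsilon$ be sufficiently small. An unconstrained ReLU classifier of size $C\log(1/\epsilon)$ attains error at most $\epsilon$. Every maxout ICNN with error at most $\epsilon$ has at least $c\,\epsilon^{-1/40}$ units, regardless of its depth and weights.*

Any two of the constraints $p_x(\theta)\ge0$ can be tight simultaneously. The proof shows that this prevents constraints from sharing units as they do in (4). We have not optimized the exponent.

**Remark 3.6.** Extension complexity cannot yield Theorem 3.5. Substituting $t=\tan(\theta/2)$ and clearing denominators turns $p_x$ into a quartic. Impose nonnegativity at $N$ equally spaced values of $t\in[-1,1]$, and do the same on the opposite half-circle. The resulting polytope is within $O(N^{-2})$ of $K_\star$. By polarity and the bound for cyclic polytopes in [18], its extension complexity is $O(\log^2N)$.

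**Open Problem 3.7.** Determine whether a ReLU ICNN of size polynomial in both $d$ and $\log(1/\epsilon)$ can satisfy $(1-\epsilon)B\subseteq K_g\subseteq B$.

## 4 Conclusion

In fixed dimension, input-convex ReLU classifiers can exploit the smoothness of positively curved boundaries. They attain the logarithmic-depth rates of unconstrained networks up to logarithmic factors, with closed-form certificates comparable to the distance to the target region. On a simple nonsmooth body, they are exponentially less efficient than both unconstrained networks and linear programs. It remains to understand the dependence on dimension and to find which semialgebraic bodies admit polylogarithmic size.

## References

[1] S. Pfrommer, B. G. Anderson, J. Piet, S. Sojoudi. Asymmetric certified robustness via feature-convex neural networks. *NeurIPS*, 2023.

[2] B. Amos, L. Xu, J. Z. Kolter. Input convex neural networks. *ICML*, 2017.

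[3] Y. Chen, Y. Shi, B. Zhang. Optimal control via neural networks: A convex approach. *ICLR*, 2019.

[4] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 1974.

[5] M. Ludwig. Asymptotic approximation of smooth convex bodies by general polytopes. *Mathematika*, 1999.

[6] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 2017.

[7] P. Petersen, F. Voigtlaender. Optimal approximation of piecewise smooth functions using deep ReLU neural networks. *Neural Networks*, 2018.

[8] Y. Park, Y. Kim. Structure-preserving neural approximation of convex, semiconvex, and quasiconvex functions. arXiv:2611.24325.

[9] S. Hundrieser, I. Kong, J. Schmidt-Hieber. Hyper input convex neural networks for shape constrained learning and optimal transport. Preprint, 2026.

[10] K. Liu, J. Hu, W. Peng. SOC-ICNN: From polyhedral to conic geometry for learning convex surrogate functions. arXiv:2604.22355.

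[11] C. Hertrich, G. Loho. Neural networks and (virtual) extended formulations. arXiv:2411.03006.

[12] A. Ben-Tal, A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.*, 2001.

[13] M. Kwan, L. Sauermann, Y. Zhao. Extension complexity of low-dimensional polytopes. *Trans. Amer. Math. Soc.*, 2022.

[14] G. Farin. *Curves and Surfaces for CAGD*. 5th edition, 2002.

[15] J. L. Valerdi. On minimal depth in neural networks. Preprint, 2024.

[16] E. Bakaev, F. Brunck, C. Hertrich, D. Reichman, A. Yehudayoff. On the depth of monotone ReLU neural networks and ICNNs. arXiv:2505.06169.

[17] H. Fawzi. On representing the positive semidefinite cone using the second-order cone. *Math. Program.*, 2019.

[18] Y. Bogomolov, S. Fiorini, A. Maksimenko, K. Pashkovich. Small extended formulations for cyclic polytopes. *Discrete Comput. Geom.*, 2015.

[19] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*. 2nd edition, 2014.

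[20] P. L. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.

[21] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A*, 1995.

[22] A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.

# Supplementary Material

## A Proofs of the Upper Bounds

Fix a chart and an input $x$, and abbreviate $\delta=\delta(x)$ and $\rho=\rho_{\bar x}$. Since $V(t,x)=-\rho(t)^2+u(t)^\top(x-\bar x)$, condition (3) gives
$$\big|\beta_{Q,i}(x)+\rho(t_{Q,i})^2\big|\le\Lambda(h_l^2+2\delta).\tag{6}$$
Define the ideal channel values
$$Z_l[a,i]=\sum_{Q\text{ of level }l\text{ and color }a}\operatorname{ReLU}\big(\beta_{Q,i}(x)+Th_l^2\big).$$
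Call a cell $Q$ of level $l$ *live* if $\beta_{Q,i}(x)>-Th_l^2$ for some $i$.

**Lemma A.1.** *For $l_0\le l\le L$, we have $Y_l\ge Z_l$. If $\delta\le h_l^2$, then at most one level-$l$ cell of each color is live, and $Y_l=Z_l$.*

*Proof.* By definition, $Y_{l_0}=Z_{l_0}$. Write $h=h_l$, fix $a,e,i'$, and for each level-$l$ cell $Q$ of color $a$ put
$$w_Q=\sum_iS^e_{i'i}\operatorname{ReLU}(\beta_{Q,i}+Th^2).$$
By (B1), $w_Q\ge\max\{0,\beta_{Q_e,i'}+Th^2\}$. The function $w\mapsto\operatorname{ReLU}(w-\frac34Th^2)$ is superadditive on $[0,\infty)$. Hence
$$\operatorname{ReLU}\Big(\sum_Qw_Q-\tfrac34Th^2\Big)\ge\sum_Q\operatorname{ReLU}\big(\beta_{Q_e,i'}+\tfrac14Th^2\big).\tag{7}$$
Summing over $(a,e)$ as in (4) proves $Y_l\ge Z_l$ by induction.

Now suppose that $\delta\le h^2$, so the error in (6) is at most $3\Lambda h^2$. A live cell then contains a point with $\rho^2\le(T+3\Lambda)h^2$, and thus with $\rho\le9\Lambda\sqrt k\,h$. By (2), any two such points are within $18\Lambda^2\sqrt k\,h$ of each other. Distinct cells of one color are at least $(M-1)h$ apart, so at most one is live.

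We claim that (7) is now an equality. Cells that are not live contribute nothing to either side, so it suffices to consider a single live cell $Q$. If $\beta_{Q,i}\ge-Th^2$ for all $i$, then $w_Q=\beta_{Q_e,i'}+Th^2$, and equality holds.

Otherwise, (6) gives a point of $Q$ with $\rho^2\ge(T-3\Lambda)h^2$, and thus with $\rho\ge7\Lambda\sqrt k\,h$. By (2), $\rho\ge6\Lambda\sqrt k\,h$ throughout $Q$. Therefore, for every $i$,
$$\beta_{Q,i}\le(-36k\Lambda^2+3\Lambda)h^2\le-\tfrac14Th^2,$$
and both sides of (7) vanish.

The condition $\delta\le h_l^2$ also holds at all earlier levels, so induction gives $Y_l=Z_l$. ∎

**Proof of Theorem 3.1.** Put $h=h_L$ and
$$\Phi(\delta)=(D+1)^k(\delta+h^2)\Big(1+\frac{\min\{1,\sqrt\delta\}}h\Big)^k.$$
We first prove that
$$g(x)\ge c\,\Phi(\delta(x))\ \text{ for }x\notin K,\qquad g(x)\le C\,\Phi(\delta(x))\ \text{ for all }x.\tag{8}$$

*Lower estimate.* Choose a chart and $t_0$ such that $\rho(t_0)=0$ and $u(t_0)$ points along $x-\bar x$. Let $R=\min\{1,\sqrt\delta\}/(4\Lambda)$. At least $c(1+R/h)^k$ cells of level $L$ meet the ball of radius $R$ about $t_0$. Every $t$ in such a cell has $|t-t_0|\le R+\sqrt k\,h$, so
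$$V(t,x)\ge\delta(1-\Lambda|t-t_0|)-\Lambda^2|t-t_0|^2\ge\tfrac12\delta-\tfrac18\delta-2k\Lambda^2h^2.$$
The error in (3) is at most $\Lambda h^2+\delta/16$. Thus $\beta_{Q,i}+Th^2\ge(\delta+h^2)/4$ for each of these cells and every $i$. The estimate follows from $Y_L\ge Z_L$.

*Upper estimate.* Fix a chart, and let $m_l=\max_{a,i}Y_l[a,i]$. The outer sum in (4) has $2^k$ terms, so $m_{l+1}\le2^km_l$.

If $\delta\le h_{l_0}^2$, let $l\le L$ be the last level with $\delta\le h_l^2$. Lemma A.1 and (6) give $m_l\le(T+3\Lambda)h_l^2$. Hence $m_L\le Ch_l^2(h_l/h)^k$, where $h_l\le\max\{h,2\sqrt\delta\}$.

If $\delta>h_{l_0}^2$, then (6) bounds each first-layer preactivation by $-\rho(t_{Q,i})^2+(T+3\Lambda)\delta$. By (2), at most $C(\min\{1,\sqrt\delta\}/h_{l_0})^k$ cells of level $l_0$ are live. Hence $m_L\le C\delta(\min\{1,\sqrt\delta\}/h)^k$.

In both cases, summing over channels and charts proves the upper estimate in (8).

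*Decision region.* By (8), $g>0$ outside $K$. If $x\in K$ and $g(x)>0$, then Lemma A.1 provides a live cell of level $L$ in some chart. Thus $-V(t,x)\le Ch^2$ for some $t$. Since $|u(t)|\ge1$, the hyperplane $V(t,\cdot)=0$ is within $Ch^2$ of $x$. This hyperplane misses the interior of $K$, which proves part 1.

*Certificates.* Let $w\ne0$ be a subgradient at $x\notin K$; if $w=0$, the radius is infinite. The point $y=x+\delta w/|w|$ has $\delta(y)\le2\delta$. Since $\Phi$ is increasing and $\Phi(2\delta)\le2^{1+k/2}\Phi(\delta)$,
$$\delta|w|\le g(y)-g(x)\le C\Phi(2\delta)\le C'g(x).$$
This proves part 2.

*Size.* The first layer and its color sums have size $O(2^{kl_0}D^k)$. Apply each $S^e$ one tensor factor at a time. This takes $k$ layers and $O(D^{k+1})$ weights per level. The intermediate values are nonnegative, so they pass through ReLU units unchanged. This proves part 3. ∎

**Proof of Theorem 3.2.** Take $L=\lceil\frac12\log_2(1/\epsilon)\rceil+C$, with $C$ a sufficiently large integer. By Theorem 3.1, the error is at most a constant times $h_L^2$ times the surface area of $K$, and hence at most $\epsilon$. It remains to construct control systems with $\Lambda$ independent of $\epsilon$.

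We use the following observation. If $q\ge0$ on $\mathbb R^k$ and $\nabla^2q\preceq\lambda I$, then evaluating $q$ at $t-\nabla q(t)/\lambda$ gives $|\nabla q|^2\le2\lambda q$. Thus $\sqrt q$ is $\sqrt{\lambda/2}$-Lipschitz.

*An atlas.* The gradient of the support function $h_K$ is the inverse Gauss map. Hence $h_K$ is $C^s$, or analytic, away from the origin. Its Hessian at $u$ is positive semidefinite with kernel $\mathbb Ru$ [19, §2.5].

Let $u(t)$ parametrize one of the $2d$ facets of $[-1,1]^d$, for example $u(t)=(t,1)$, and put $H(t)=h_K(u(t))$. By homogeneity, $\nabla^2H$ is bounded on all of $\mathbb R^k$. By compactness, $\nabla^2H\succeq\kappa I$ on $[-1,1]^k$ for some $\kappa>0$.

For $x\in K$, the function $q=-V(\cdot,x)$ is nonnegative on $\mathbb R^k$. The observation gives the first inequality in (2). Strong convexity gives $q(t)+q(t')\ge\kappa|t-t'|^2/4$, which implies the second. These $2d$ charts therefore form an atlas for large enough $\Lambda$.

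*A control system.* Write $h_*=h_{l_0}$. On each cell of level $l_0$, replace $H$ by its Taylor polynomial of total degree $D$ at the lower corner $t_*$:
$$P(t)=\sum_{|\alpha|\le D}p_\alpha(t-t_*)^\alpha.$$
Let $\widehat P(y)=\sum_\alpha|p_\alpha|y^{|\alpha|}$.

Write a descendant cell as $Q=t_Q+h[0,1]^k$, and expand $P(t_Q+h\tau)$ in $\tau$. The absolute values of its coefficients of total degree at least two sum to at most
$$\widehat P(h_*+h)-\widehat P(h_*)-h\widehat P'(h_*)\le\tfrac12h^2\widehat P''(2h_*).$$
Since $u$ is affine, (B2) and (B3) yield
$$|\beta_{Q,i}(x)-V(t_{Q,i},x)|\le\tfrac12h^2\widehat P''(2h_*)+\sup_Q|P-H|.$$
Thus (3) holds, after enlarging $\Lambda$, whenever $\widehat P''(2h_*)\le C$ and $|P-H|\le Ch_L^2$.

*The $C^s$ case.* Take $D=s-1$ and $l_0=\lceil2L/s\rceil$. The Taylor coefficients are bounded, and $|P-H|\le Ch_*^s\le Ch_L^2$. The size is $O(2^{2kL/s}+L)=O(\epsilon^{-k/s})$.

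*The analytic case.* There is an $R$ such that $\sum_{|\alpha|=m}|\partial^\alpha H|/\alpha!\le CR^m$ on the cube for every $m$. Fix $l_0$ with $4Rh_*\le1$, and take $D=L$. Then $\widehat P''(2h_*)$ is bounded independently of $D$, and $|P-H|\le C4^{-D}=Ch_L^2$. The size is $O(L^{k+2})=O(\log^{d+1}(1/\epsilon))$.

*Ellipsoids.* An invertible affine change of input affects volumes, distances, and certificates by constant factors, so assume that $K=B$. Use the two stereographic charts
$$u(t)=\big(2t,\pm(1-|t|^2)\big),\qquad H(t)=|u(t)|=1+|t|^2.$$
For $x\in B$, the quadratic $q=-V(\cdot,x)$ is nonnegative and has Hessian at most $4I$. With $\nu=u/|u|$, we also have, on the cube,
$$q(t)+q(t')\ge2-|\nu(t)+\nu(t')|\ge\tfrac14|\nu(t)-\nu(t')|^2\ge c|t-t'|^2.$$
Hence (2) holds. Take $l_0=0$ and $D=2$, and use $V$ itself as the polynomial. By (B2) and (B3), the error in (3) is at most $k|1\pm x_d|h_l^2\le2k(1+\delta(x))h_l^2$. The size is $O(L)$. ∎

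## B Proofs of the Lower Bounds

We begin with two preliminary lemmas.

**Lemma B.1.** *Suppose that $0\in\operatorname{int}K$ and that a closed convex set $K'$ satisfies $\operatorname{vol}((K'\triangle K)\cap X)\le\epsilon$. For sufficiently small $\epsilon$, we have $(1-\eta)K\subseteq K'\subseteq(1+\eta)K$ with $\eta=C\epsilon^{1/d}$.*

*Proof.* Let $RB\subseteq K$. If $x\in(1-\eta)K\setminus K'$, then half of the ball $x+\eta RB\subseteq K$ misses $K'$. This is impossible for large $C$. In particular, $K'\supseteq(R/2)B$.

If the second inclusion fails, then $K'$ contains a point $x$ of $K$-gauge $1+\eta$. By convexity, it contains the ball $(1-\eta/4)x+(\eta R/8)B$. Every point of this ball has gauge in $(1,1+\eta]$ and so lies in $X\setminus K$. This is again impossible for large $C$. ∎

Fix a pattern $\sigma\in\{0,1\}^n$ in (5). Replacing each maximum by its selected branch gives affine functions $u_j$ in place of $z_j$, and $v$ in place of $g$. Let $A=(A^{\sigma_j}_{ji})$, and define the nonnegative row vector of *flows* $F=\gamma^\top(I-A)^{-1}$.

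**Lemma B.2.** *For every pattern, $u_j\le z_j$, $v\le g$, and $F_j(z_j-u_j)\le g-v$. Also, $F_i\ge F_jA_{ji}$. If the pattern selects maximizing branches at $x$, then $v(x)=g(x)$.*

*Proof.* Let $\xi_j\ge0$ be the excess of $z_j$ over its selected branch in (5), and put $G=(I-A)^{-1}\ge0$. Then $z-u=G\xi$ and $g-v=F\xi$. The flow $F_i$ is the total weight of the paths from unit $i$ to the output. Keeping only paths through $j$ gives $F_i\ge F_jG_{ji}\ge F_jA_{ji}$. All claims follow. ∎

**Proof of Proposition 3.3.** For part 1, assume that $K=B$. By Lemma B.2, $g$ is a maximum of at most $2^n$ affine functions, so $K_g$ is an intersection of at most $2^n$ halfspaces. Apply Lemma B.1 and restrict to a plane through the origin. Each halfspace excludes an arc of angle $O(\sqrt\eta)$ from the circle of radius $1+2\eta$. These arcs cover the circle, so $2^n\ge c\eta^{-1/2}$.

For part 2, place $m\ge c\omega^{-k}$ disjoint smooth bumps of width $\omega$ and height $c\omega^s$ on the sphere. Adding any subset of them to the radial function of $B$ gives a body in the prescribed neighborhood. By the Gilbert–Varshamov bound, $2^{cm}$ of these bodies have pairwise symmetric differences of volume at least $c\omega^s$. Choose $\omega$ so that this volume is $3\epsilon$. The approximating classifiers are then pairwise at least $\epsilon$ apart.

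There are $W^{O(W)}$ architectures of size at most $W$. Each one of depth $O(\log(1/\epsilon))$ has VC dimension $O(W\log W\log(1/\epsilon))$ [20]. A class of VC dimension $V$ has at most $(C/\epsilon)^V$ members that are pairwise $\epsilon$ apart [21]. Hence $W\log W\log^2(1/\epsilon)\ge c\epsilon^{-k/s}$, which implies the claim. ∎

**Proof of Proposition 3.4.** Each preactivation is convex along the segment, so it is nonpositive on an interval. The endpoints of these $n$ intervals divide the segment into at most $2n+1$ pieces, and $g$ is affine on each. On a piece of length $\lambda$, comparing the midpoint with the endpoints shows that the error is at least $\kappa\lambda^2/16$. Thus $\ell\le4(2n+1)\sqrt{\epsilon/\kappa}$. ∎

**Proof of Theorem 3.5.** We first construct the unconstrained classifier. By the Tarski–Seidenberg theorem, membership in $K_\star$ is a Boolean function of the signs of finitely many nonzero polynomials $P_i$. Each can be approximated within $\tau$ on $X$ by a ReLU network of size $O(\log(1/\tau))$ [6].

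Rescaling and clipping recovers all the signs wherever $\min_i|P_i|\ge2\tau$, and a network of constant size evaluates the Boolean function. The remaining subset of $X$ has volume at most $C\tau^c$, by the polynomial sublevel estimate [22]. Taking $\tau$ to be a sufficiently large power of $\epsilon$ gives the upper bound.

For the lower bound, let $g$ be a maxout ICNN with $n$ units and error at most $\epsilon$. By Lemma B.1 and a rescaling of the input, we may assume that
$$K_\star\subseteq K_g\subseteq(1+\eta)K_\star,\qquad \eta=C\epsilon^{1/4}.$$

Let $\mathcal T$ be the space of real trigonometric polynomials of degree at most two, with the supremum norm. Identify an affine function $b$ on $\mathbb R^4$ with the linear functional on $\mathcal T$ satisfying $b(p_x)=b(x)$, and let $\|b\|$ be its dual norm. Write $E_\theta$ for evaluation at $\theta$, and $\Delta$ for distance on the circle. Bernstein's inequality gives $\|E_\theta-E_\phi\|\le2\Delta(\theta,\phi)$.

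The cone generated by the $E_\theta$ is closed. By duality, an affine function is therefore nonnegative on $K_\star$ exactly when it is represented by a nonnegative measure. Finally, put
$$q_\theta=1-\cos(\cdot-\theta),\qquad \|b\|_\theta=\operatorname{dist}(b,\mathbb RE_\theta),$$
and note that $q_\theta\ge2\Delta(\cdot,\theta)^2/\pi^2$.

*Step 1: One affine piece for each angle.* Let $\Theta$ consist of $N=8n+8$ equally spaced angles. For $\theta\in\Theta$, the polynomial $1-(1+2\eta)\cos(\cdot-\theta)$ corresponds to a point outside $(1+\eta)K_\star$, so $g$ is positive there. Choose a maximizing pattern $\sigma^\theta$ at that point, with associated $u_j^\theta$, $v^\theta$, and $F^\theta$.

We have $v^\theta\le g\le0$ on $K_\star$, and $v^\theta\ne0$. Hence $v^\theta=-w_\theta\mu_\theta$ for some $w_\theta>0$ and some probability measure $\mu_\theta$. Since $v^\theta$ is positive at the chosen point,
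$$\mu_\theta(q_\theta)\le2\eta,\qquad\text{and therefore}\qquad\|\mu_\theta-E_\theta\|\le C\sqrt\eta.\tag{9}$$
Set $f_j^\theta=F_j^\theta/w_\theta$. Lemma B.2 gives
$$0\le f_j^\theta(z_j-u_j^\theta)\le\mu_\theta\quad\text{on }K_\star.\tag{10}$$

*Step 2: Comparing two angles at one unit.* We claim that, for distinct $\theta,\phi\in\Theta$ with $f_j^\phi\ge f_j^\theta$,
$$\operatorname{dist}\big(f_j^\theta(u_j^\phi-u_j^\theta),\ \operatorname{span}\{E_\theta,E_\phi\}\big)\le CN\sqrt\eta.\tag{11}$$
Both $u_j^\theta$ and $u_j^\phi$ lie below $z_j$. By (10), the functional $\nu=\mu_\phi+f_j^\theta(u_j^\phi-u_j^\theta)$ therefore satisfies $0\le\nu\le\mu_\theta+\mu_\phi$ on $K_\star$. In particular, it is represented by a nonnegative measure of mass at most 2.

The product $q_\theta q_\phi$ is a nonnegative member of $\mathcal T$, so (9) gives $\nu(q_\theta q_\phi)\le8\eta$. Moreover,
$$q_\theta q_\phi\ge cN^{-2}\Delta(\cdot,\{\theta,\phi\})^2.$$
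By Cauchy–Schwarz, moving the mass of $\nu$ to the nearer of $\theta$ and $\phi$ changes the functional by at most $CN\sqrt\eta$. Subtracting $\mu_\phi$ and using (9) proves (11).

*Step 3: A common affine part at each unit.* For each $j$, discard two angles $\phi_1,\phi_2$ with the largest values of $f_j$ in $\Theta$, where $f_j^{\phi_1}\ge f_j^{\phi_2}$. Let $\Theta'$ be the set of angles discarded for no unit. We construct affine functions $o_j$ such that
$$f_j^\theta\|u_j^\theta-o_j\|_\theta\le CN^2\sqrt\eta\qquad\text{for all }j\text{ and all }\theta\in\Theta'.\tag{12}$$

If $f_j^{\phi_2}=0$, take $o_j=0$. Otherwise, (11) gives
$$u_j^{\phi_1}-u_j^{\phi_2}=\alpha_1E_{\phi_1}-\alpha_2E_{\phi_2}+\zeta,\qquad f_j^{\phi_2}\|\zeta\|\le CN\sqrt\eta.$$
Put
$$o_j=u_j^{\phi_1}-\alpha_1E_{\phi_1}=u_j^{\phi_2}-\alpha_2E_{\phi_2}+\zeta.$$

Let $\theta\in\Theta'$ and $b=f_j^\theta(u_j^\theta-o_j)$. By (11), $b$ is within $CN\sqrt\eta$ of both $\operatorname{span}\{E_\theta,E_{\phi_1}\}$ and $\operatorname{span}\{E_\theta,E_{\phi_2}\}$. Let $\lambda E_\theta+\lambda_1E_{\phi_1}$ be the first approximant. Test both approximants on
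$$p=\sin\tfrac{\cdot-\theta}2\,\sin\tfrac{\cdot-\phi_2}2\in\mathcal T.$$
This polynomial has norm at most 1, vanishes at $\theta$ and $\phi_2$, and satisfies $|p(\phi_1)|\ge c\Delta(\phi_1,\theta)/N$. Thus $|\lambda_1|\Delta(\phi_1,\theta)\le CN^2\sqrt\eta$. Replacing $E_{\phi_1}$ by $E_\theta$ in the first approximant proves (12).

*Step 4: Each unit contributes little.* Define the following affine functions, none of which depends on $\theta$:
$$R_j^\sigma=\sum_{i<j}A_{ji}^\sigma o_i+b_j^\sigma-o_j,\qquad R_0=\sum_j\gamma_jo_j+b_0.$$
For $\sigma=\sigma_j^\theta$, we have
$$u_j^\theta-o_j=R_j^\sigma+\sum_{i<j}A_{ji}^\sigma(u_i^\theta-o_i).\tag{13}$$
By Lemma B.2, $f_j^\theta A_{ji}^\sigma\le f_i^\theta$. Combining (12) and (13) therefore gives
$$f_j^\theta\|R_j^\sigma\|_\theta\le CN^3\sqrt\eta\qquad\text{for }\theta\in\Theta',\ \sigma=\sigma_j^\theta.\tag{14}$$

For each pair $(j,\sigma)$ used by an angle in $\Theta'$, discard an angle $\phi\in\Theta'$ that maximizes $f_j^\phi$ subject to $\sigma_j^\phi=\sigma$. Call the remaining set $\Theta''$.

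If $\theta\in\Theta''$ uses $(j,\sigma)$, then (14) bounds both $f_j^\theta\|R_j^\sigma\|_\theta$ and $f_j^\theta\|R_j^\sigma\|_\phi$ by $CN^3\sqrt\eta$. Testing on $\sin\frac{\cdot-\phi}2\cos\frac{\cdot-\theta}2\in\mathcal T$ shows that every functional $b$ satisfies $\|b\|\le CN(\|b\|_\theta+\|b\|_\phi)$. Hence
$$f_j^\theta\big\|R_j^{\sigma_j^\theta}\big\|\le CN^4\sqrt\eta\qquad\text{for }\theta\in\Theta''.\tag{15}$$

*Step 5: Conclusion.* Solving the triangular system (13) yields $v^\theta=R_0+\sum_jF_j^\theta R_j^{\sigma_j^\theta}$. By (9) and (15),
$$\|E_\theta+R_0/w_\theta\|\le CN^5\sqrt\eta\qquad\text{for all }\theta\in\Theta''.$$
At most $4n<N/2$ angles were discarded, so $\Theta''$ contains an antipodal pair $\theta,\theta+\pi$. If $CN^5\sqrt\eta<1$, the inequality at $\theta$ forces $R_0(\cos(\cdot-\theta))<0$, while the inequality at $\theta+\pi$ forces the opposite sign. Therefore $CN^5\sqrt\eta\ge1$, and
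$$8n+8=N\ge c\,\eta^{-1/10}\ge c\,\epsilon^{-1/40}.\qquad∎$$
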